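# THE OPTIMAL ORDER OF THE WORST-CASE ASYMPTOTIC VARIANCE OF SINGLE-SITE DYNAMICS FOR LATTICE MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

We ask how small the worst-case asymptotic variance can be for a Markov chain on $n$ sites with $q$ colors that changes at most one site per step and has a prescribed equilibrium $\pi$. Reversibility is not required. Let $\pi$ be a positive Markov random field on a subset of $\mathbb Z^d$, with bounded interactions of finite range. At every fixed positive temperature we construct a chain whose worst-case variance is at most $(4(1-1/q)+o(1))n$ as $n\to\infty$. The leading constant does not depend on the temperature, the dimension or the interaction. We also prove a lower bound for arbitrary positive $\pi$, which shows that the order $n$ is optimal for these fields whenever the energy range is proportional to $n$. For the two-dimensional Ising model with free boundary below the critical temperature, the optimum is therefore of order $n$, while every reversible single-site chain has worst-case variance at least $e^{c\sqrt n}$. The upper bound fails on expander graphs at low temperature. It concerns the long-run variance and does not imply fast convergence to equilibrium.

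*Key words and phrases.* Nonreversible Markov chains, asymptotic variance, minimax, Markov random fields, single-site updating, Ising model.

## 1. Introduction.

Expectations under a Markov random field are usually estimated by time averages along a chain that updates one site at a time. Many such chains have the same equilibrium, and one would like to know how accurate the best of them is. At low temperature one expects all of them to be very poor, because they all have to cross the same energy barriers. We show that, for lattice fields and for the criterion of asymptotic variance, this expectation is wrong.

Let $D$ be a set of $n$ sites, $S_0=\{0,\dots,q-1\}$ with $q\ge2$, and $S=S_0^D$. Let $\pi$ be a positive probability on $S$. Two configurations are *neighbors* if they differ at exactly one site. A *single-site chain* is an irreducible stochastic matrix $P$ on $S$, with $\pi P=\pi$, that moves only between neighbors or stays where it is. The site to be changed may depend on the whole configuration, but there are no auxiliary variables. Put

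$$v(f,P,\pi)=\lim_{t\to\infty}t\operatorname{var}\Big(\frac1t\sum_{k=0}^{t-1}f(X_k)\Big),\qquad v(P,\pi)=\max_{\operatorname{var}_\pi f=1}v(f,P,\pi).$$

Our subject is the minimax value

$$v_*(\pi)=\inf\{v(P,\pi):P\text{ is a single-site chain}\}.$$

The question comes from Frigessi, Hwang and Younes (1992). They minimized $v(P,\pi)$ over all reversible matrices and found the value $1-2\min\pi$. Their optimal matrix cannot be run on a space of images, so they applied its construction at one site at a time and obtained an improved Gibbs sampler. This does not say how much can be gained within the class of local dynamics.

Later work has treated optimality and locality separately. With no restriction on the moves, Chen, Chen, Hwang and Pai (2012) solved the average-case problem for nonreversible chains, and Huang, Liao, Chen and Hwang (2018) solved the worst-case problem. The local update was refined by Liu (1996) and Neal (2024). Reversible chains can be improved by suppressing backtracking or adding circulations [Neal (2004), Sun, Gomez and Schmidhuber (2010), Chen and Hwang (2013), Bierkens (2016)], but these comparisons do not give the order of the optimum. For uniform $\pi$, a deterministic tour of $S$ has variance zero, as Neal (2024) observes. For nonuniform Gibbs fields we know of no earlier bound on $v_*$ that is polynomial through a phase transition, and of no lower bound of order $n$ covering all nonreversible single-site chains.

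The paper is organized as follows. In Section 2 the measure is arbitrary. We show that $1+v_*(\pi)$ is at least an absolute constant times any radius at which typical Hamming balls are still lighter, by a polynomial factor, than the most probable state (Theorem 1).

In Section 3 we take a field on a subset of $\mathbb Z^d$ with bounded finite-range interactions, at a fixed positive temperature. We prove that

$$v_*(\pi)\le\big(4(1-1/q)+o(1)\big)n$$

(Theorem 2). This covers Ising and Potts models, critical or not, and lattice spin glasses with bounded couplings. For binary fields the bound is $(2+o(1))n$, which is what the random-scan Gibbs sampler achieves for *independent* spins. If the energy range is proportional to $n$, the two theorems show that $v_*$ has exact order $n$ (Corollary 1). For the planar Ising model at low temperature, giving up reversibility reduces the optimum from at least $e^{c\sqrt n}$ to order $n$ (Corollary 2).

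Small asymptotic variance must not be confused with fast convergence. Bottlenecks limit the mixing time of nonreversible and lifted chains [Chen, Lovász and Pak (1999)], and also the time at which their averages first become accurate [Chatterjee (2023)]. That the two criteria can disagree was stressed by Frigessi, Hwang and Younes (1992); see also Vialaret and Maire (2020) and Xu (2026). Our chain needs exponentially long to complete one tour of $S$, and we do not propose it as a fast algorithm. What the results show is that the order of the minimax variance is unaffected by phase transitions on a lattice.

## 2. General lower bounds.

In this section $D$ has no geometry. Write $d_H$ for the Hamming distance, $\mathcal B(x,\varrho)$ for its closed balls and $\pi_{\max}=\max_x\pi(x)$. The symbols $\langle f\rangle$, $\langle f,g\rangle$ and $\|f\|$ denote the mean, inner product and norm under $\pi$. Functions may take values in a Euclidean space, whose norm is $|\cdot|$.

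A *flow* is a nonnegative function $F(x,y)$ whose inflow equals its outflow at every state. It defines a generator with equilibrium $\pi$, for which

$$Lg(x)=\frac1{\pi(x)}\sum_yF(x,y)\big(g(x)-g(y)\big),\qquad \langle g,Lg\rangle=\frac12\sum_{x,y}F(x,y)|g(x)-g(y)|^2. \tag{1}$$

For irreducible $L$, let $K(L)$ be the least $K$ such that $\langle g,Lg\rangle\le K\|Lg\|^2$ for all $g$. If $(I-P)g=f$, the martingale decomposition of the time average gives

$$v(f,P,\pi)=\|g\|^2-\|Pg\|^2=2\langle g,f\rangle-\|f\|^2.$$

Therefore

$$1+v(P,\pi)=2K(I-P). \tag{2}$$

**THEOREM 1.** *There is an absolute constant $c>0$ with the following property. Let $\pi$ be a positive probability on $S$ and let $\varrho>0$. Suppose that the set*

$$Y=\{x:\pi(\mathcal B(x,\varrho))\le(qn)^{-250}\pi_{\max}\}$$

*has $\pi(Y)\ge1/2$. Then every single-site chain satisfies $1+v(P,\pi)\ge c\varrho$.*

The proof rests on two lemmas. The first says that a chain with small variance cannot linger in a set that is lighter than the most probable state. Fix $z$ with $\pi(z)=\pi_{\max}$, and let $P_z$ be $P$ with the row and column of $z$ replaced by zeros.

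**LEMMA 1.** *Let $P$ be irreducible with equilibrium $\pi$. If $f(z)=0$, then*

$$\sum_{t\ge0}\langle f,P_z^tf\rangle\le K(I-P)\Big(\|f\|^2+\frac{|\langle f\rangle|^2}{\pi_{\max}}\Big).$$

PROOF. The function $g=\sum_tP_z^tf$ vanishes at $z$, and $(I-P)g=f$ off $z$. Since $(I-P)g$ has mean zero, its value at $z$ is $-\langle f\rangle/\pi_{\max}$. The assertion is the inequality defining $K(I-P)$, applied to $g$. □

Now fix a single-site chain $P$, and put $L=I-P$, $K=K(L)$ and

$$\tilde P=(I+KL)^{-1},\qquad \tilde L=I-\tilde P,\qquad \theta(g)=\langle g,\tilde Lg\rangle^{1/2}.$$

One step of $\tilde P$ is a geometric number of steps of $P$, with mean $K$. It therefore covers a mean Hamming distance of at most $K$.

If $h=\tilde Pg$, then $\tilde Lg=KLh$ and $\theta(g)^2=K\langle h,Lh\rangle+K^2\|Lh\|^2$. Hence

$$\|\tilde Lg\|^2\le\theta(g)^2\le2\|\tilde Lg\|^2, \tag{3}$$

and in particular $K(\tilde L)\le2$. Also $\|g\|^2-\|\tilde Pg\|^2=2\theta(g)^2-\|\tilde Lg\|^2\le3\|\tilde Lg\|^2$. Since $\tilde P$ is a contraction commuting with $\tilde L$, we obtain

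$$\|g-\tilde P^tg\|\le t\|\tilde Lg\|,\qquad \|\tilde P^tg\|^2\ge\|g\|^2-3t\|\tilde Lg\|^2. \tag{4}$$

Thus a slowly varying function may move appreciably in time $1/\theta$, but it keeps its norm for a time of order $1/\theta^2$. We shall exploit the interval between these two times.

Call $\Psi$ *admissible* if it maps $S$ into the unit ball of a Euclidean space and $\Psi(x)\cdot\Psi(y)\ge0$ for all $x,y$. Put

$$w(\Psi)=\pi\{x:|\Psi(x)|=1\},\qquad m(\Psi)=(\pi\otimes\pi)\{(x,y):\Psi(x)\cdot\Psi(y)>\tfrac12\}.$$

By (1), composition with a Lipschitz map multiplies $\theta$ by at most the Lipschitz constant. In particular, tensor powers of an admissible $\Psi$ satisfy $\theta(\Psi^{\otimes N})\le N\theta(\Psi)$.

The next lemma makes a slow function much slower, at a small cost in $w$ and $m$. Improving almost invariant objects by running the chain is an idea that appears, for a different purpose, in Kun (2016).

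**LEMMA 2.** *There is an absolute $N_0$ such that the following holds for integers $N\ge N_0$. If $\Psi$ is admissible and $\theta(\Psi)\le N^{-10}$, then some admissible $\Psi'$ satisfies*

$$\theta(\Psi')\le\lceil N^{11/10}\rceil^{-10},\qquad w(\Psi')\ge w(\Psi)-6/N,\qquad m(\Psi')\le N^{11}m(\Psi).$$

PROOF. Let $\Phi=\Psi^{\otimes N}$, so that $\|\tilde L\Phi\|\le N^{-9}$ and $\|\Phi\|^2\ge w(\Psi)$. With $s=N^8$, define

$$g=\frac1s\sum_{0\le t<s}\tilde P^t\Phi,\qquad g_i=\tilde P^{is}g,\qquad h=\sum_{0\le i<N^9}g_i,\qquad \Psi'=\frac h{\max(|h|,N^4)}.$$

All values of these functions are nonnegative combinations of values of $\Phi$. Their inner products are therefore nonnegative, and $\Psi'$ is admissible.

The sum defining $\tilde Lh$ telescopes, so $\|\tilde Lh\|\le2/s$. By (3), $\theta(h)\le3N^{-8}$. The map taking $h$ to $\Psi'$ is $N^{-4}$-Lipschitz. Hence $\theta(\Psi')\le3N^{-12}$, which gives the first assertion for large $N$.

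By (4), $\|g-\Phi\|\le1/N$. Since $\|\tilde Lg\|\le N^{-9}$, a second use of (4) gives

$$\|g_i\|^2\ge w(\Psi)-2/N-3N^{17}N^{-18}=w(\Psi)-5/N.$$

The function $u=N^{-9}\sum_i|g_i|^2$ takes values in $[0,1]$ and has mean at least $w(\Psi)-5/N$. So $u\ge1/N$ on a set of probability at least $w(\Psi)-6/N$. On this set $|h|^2\ge\sum_i|g_i|^2\ge N^8$, and thus $|\Psi'|=1$.

Finally, $h=N^9A\Phi$ for a stochastic matrix $A$ preserving $\pi$. Suppose $\Psi'(x)\cdot\Psi'(y)>1/2$, and draw $x',y'$ independently from $A(x,\cdot)$ and $A(y,\cdot)$. Then

$$E\big[(\Psi(x')\cdot\Psi(y'))^N\big]>N^{-10}/2.$$

For large $N$ we have $2^{-N}\le N^{-10}/4$, so $\Psi(x')\cdot\Psi(y')>1/2$ with probability at least $N^{-10}/4$. Integration against $\pi\otimes\pi$ gives $m(\Psi')\le4N^{10}m(\Psi)$. □

PROOF OF THEOREM 1. Put $N_{j+1}=\lceil N_j^{11/10}\rceil$. Enlarge $N_0$ so that $N_0\ge30$ and $\sum_j6/N_j\le1/4$. We assume $K\le N_0^{-20}\varrho/3$ and derive a contradiction. By (2), this will prove the theorem.

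Choose unit vectors $e_a$, $a\in S_0$, with mutual inner products $4^{-1/\varrho}$. Put

$$\Psi_0(x)=\chi(x)\bigotimes_{\sigma\in D}e_{x_\sigma},\qquad \chi(x)=\big(1-2d_H(x,Y)/\varrho\big)_+ .$$

Then $\Psi_0(x)\cdot\Psi_0(y)=\chi(x)\chi(y)4^{-d_H(x,y)/\varrho}$. So $\Psi_0$ is admissible and $w(\Psi_0)\ge1/2$. Moreover,

$$|\Psi_0(x)-\Psi_0(y)|^2\le(\chi(x)-\chi(y))^2+2\big(1-4^{-d_H(x,y)/\varrho}\big)\le5d_H(x,y)/\varrho,$$

whence $\theta(\Psi_0)^2\le5K/(2\varrho)\le N_0^{-20}$. If $\Psi_0(x)\cdot\Psi_0(y)>1/2$, then $y$ lies within distance $\varrho$ of any point of $Y$ nearest to $x$. Hence $m(\Psi_0)\le(qn)^{-250}\pi_{\max}$.

Apply Lemma 2 repeatedly, up to the first $J$ for which $N=N_J\ge qn$. If $J\ge1$, then $N\le(qn)^2$ and $\prod_{j<J}N_j^{11}\le N^{110}\le(qn)^{220}$. In all cases we obtain an admissible $\Psi$ with

$$\theta(\Psi)\le N^{-10},\qquad w(\Psi)\ge1/4,\qquad m(\Psi)\le2^{-30}\pi_{\max}.$$

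Let $\Phi=\Psi^{\otimes N^2}$. Then $\|\tilde L\Phi\|\le N^{-8}$ and $\|\Phi\|^2\ge1/4$. Since $\pi_{\max}\ge q^{-n}\ge2^{-N}$,

$$|\langle\Phi\rangle|^2\le m(\Psi)+2^{-N^2}\le2^{-29}\pi_{\max}.$$

Let $f$ be $\Phi$ with its value at $z$ replaced by zero. Nonnegativity of the inner products gives $|\langle f\rangle|\le|\langle\Phi\rangle|$ and

$$\|\Phi-f\|^2=\pi_{\max}|\Phi(z)|^2\le|\langle\Phi\rangle|^2/\pi_{\max}\le2^{-29}.$$

Consequently $\|f\|^2\ge1/5$ and $\|(I-\tilde P_z)f\|\le\|\tilde Lf\|\le10^{-3}$.

Each $\langle f,\tilde P_z^tf\rangle$ is nonnegative and at least $\|f\|^2-10^{-3}t$. Apply Lemma 1 to $\tilde P$ and keep the first ten terms:

$$10\|f\|^2-0.045\le2\|f\|^2+2^{-28}.$$

This contradicts $\|f\|^2\ge1/5$. □

REMARK 1. Some condition of nonuniformity is necessary. For uniform $\pi$, the Gray code of Lemma 4 below is a single-site chain with variance zero. The same example shows why the usual argument for reversible chains, which finds one slowly changing spin, is not sufficient here.

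Lemma 1 also gives a bottleneck inequality. Let $\partial A$ be the set of states in $A$ that have a neighbor outside $A$.

**PROPOSITION 1.** *If $A$ is nonempty and $z\notin A$, every single-site chain satisfies*

$$1+v(P,\pi)\ge\frac{\min(\pi(A),\pi_{\max})}{2\pi(\partial A)}.$$

PROOF. The stationary chain stays in $A$ at all times $0,\dots,t$ with probability at least $\pi(A)-t\pi(\partial A)$. For $f=1_A$, the left side in Lemma 1 is therefore at least $\pi(A)^2/(2\pi(\partial A))$. The right side is at most $2K\pi(A)^2/\min(\pi(A),\pi_{\max})$. Now use (2). □

REMARK 2. For reversible chains and $\pi(A)\le1/2$, the numerator can be replaced by $\pi(A)$. Without reversibility, this inequality detects a bottleneck only if it is lighter than the most probable *single configuration*. On a lattice, barriers between phases are of surface order, while $-\log\pi_{\max}$ is of volume order. This is what leaves room for Theorem 2.

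On expanders the situation is different. Suppose every set $V$ of at most $n/2$ vertices has at least $\gamma|V|$ boundary edges. Consider the Ising model with unit couplings at temperature $T$. Take for $z$ the all-plus state, and for $A$ the states with fewer than $n/2$ plus spins. Then $\pi(A)\ge\pi_{\max}$ and $\pi(\partial A)\le2^ne^{-\gamma(n-2)/T}\pi_{\max}$. Thus $v_*$ is exponentially large when $T<\gamma/\log2$.

## 3. Markov random field simulation.

Now let $D\subset\mathbb Z^d$ and $\pi(x)=e^{-U(x)/T}/Z_T$. We assume that:

1. $U$ is a sum of real functions, each depending on a set of sites of $\ell^\infty$-diameter at most $r$.
2. $|U(x)-U(y)|\le bT$ whenever $x$ and $y$ are neighbors.

Denote this class of measures by $\mathcal G=\mathcal G(d,r,q,b)$, where $r\ge1$ is an integer and $b>0$. Translation invariance is not assumed. A bounded finite-range potential belongs to such a class at every $T>0$.

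**THEOREM 2.** *For every $\varepsilon>0$ there is $n_0=n_0(\varepsilon,d,r,q,b)$ such that every $\pi\in\mathcal G$ on $n\ge n_0$ sites admits a single-site chain with*

$$v(P,\pi)\le\big(4(1-1/q)+\varepsilon\big)n.$$

**COROLLARY 1.** *For every $a>0$ there are $c>0$ and $n_1$, depending only on $a,d,r,q,b$, such that*

$$cn\le v_*(\pi)\le4n$$

*whenever $\pi\in\mathcal G$, $n\ge n_1$ and $\max U-\min U\ge anT$.*

**COROLLARY 2.** *Consider the nearest-neighbor ferromagnetic Ising model in zero field, on a square of $n$ sites with free boundary. Fix $0<T<T_c$. There is $c=c(T)>0$ such that, as $n\to\infty$:*

(a) *$cn\le v_*(\pi)\le(2+o(1))n$;*

(b) *every reversible single-site chain has $v(P,\pi)\ge e^{c\sqrt n}$.*

To construct the chain, we cut $S$ into cells of comparable probability, inside each of which the field is a product of bounded blocks. The chain goes through the cells in a fixed cyclic order and resamples the blocks as it goes. It thus visits the phases in the right proportions, without making random choices between them.

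Put $p=e^{-b}/q$ and $\alpha=2(1-1/q)$. By assumption 2, the conditional probability of a color at one site, given any set of other spins, lies in $[p,1-p]$.

We begin with one block. The lemma says that it can be resampled at rate almost 1 with a number of flips per site that does not depend on the temperature. Routing along directed paths is borrowed from the lifted chains of Chen, Lovász and Pak (1999). Here the direction is stored in a few spins of the field itself.

**LEMMA 3.** *For $\eta>0$ there are a constant $C_\eta$ and a nonincreasing $\varphi:[0,\infty)\to[0,1]$ with $\int_0^\infty\varphi\le1+\eta$, both depending only on $\eta,q,b$, with the following property. Let $\mu$ be a positive probability on $S_0^m$ whose values at neighbors have ratio at most $e^b$. Then some generator $L$ with equilibrium $\mu$, jumping only between neighbors, satisfies:*

(i) *its mean jump rate is at most $\alpha m+C_\eta$;*

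(ii) *$\|e^{-tL}g\|_\mu\le\varphi(t)\|g\|_\mu$ for all $g$ of mean zero;*

(iii) *its jump rates are at most $C$, and $\langle g,Lg\rangle_\mu\ge\operatorname{var}_\mu(g)/C$, where $C$ depends only on $m,\eta,q,b$.*

PROOF. Choose $t_0,\epsilon>0$ such that $\lambda=e^{-t_0}+2\epsilon<1$ and $t_0/(1-\lambda)\le1+\eta$. Put $\varphi(t)=\lambda^{\lfloor t/t_0\rfloor}$. Constants $k\ge3$ and $R\ge1$ will be chosen below, independently of $m$ and $\mu$.

If $m\le k$, put flow $k$ on every directed edge. Then $\langle g,Lg\rangle_\mu\ge(\max g-\min g)^2$, so the spectral gap is at least 1. All assertions follow.

Suppose $m>k$. Write $x=(w,y)$ with $w\in S_0^k$, and let $\nu$ be the law of $y$. We have $p^k\le\mu(w\mid y)\le\delta$, where $\delta=(1-p)^k$. Let $o$ have as its $i$th coordinate a most probable value of $y_i$. The *route* from $y$ to $o$ repeatedly resets the first coordinate that differs from $o$. The routes form a tree. Let $\bar\nu(y)$ be the total $\nu$-mass of the points whose routes contain $y$.

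Fix a 4-cycle $w_1,w_2,w_3,w_4$ in $S_0^k$. The set $\mathcal F=S_0^k\setminus\{w_2,w_3\}$ is connected, since $k\ge3$. For each $y$, send flow $\nu(y)$ around the loop

$$(w_1,y)\to(w_2,y)\to\cdots\to(w_2,o)\to(w_3,o)\to\cdots\to(w_3,y)\to(w_4,y)\to(w_1,y),$$

which follows the route of $y$ forward and then backward. Also put flow $R\nu(y)$ on every directed edge of $\mathcal F\times\{y\}$. Let $L$ be the generator of the total flow.

The loop has length $2d_H(y,o)+4$, and the mean of $d_H(y,o)$ is at most $(1-1/q)m$. This gives (i). The edges carrying flow connect $S_0^m$, and each carries at least $p^m$. This gives (iii).

For (ii), we describe the motion in each of the three parts of the space.

*On $\{w=w_2\}$* the process follows its route. The $i$th point $y'$ of a route, $i\ge0$, agrees with $o$ in its first $i$ coordinates. So $\nu(y')\le(1-p)^i\bar\nu(y')$, and the mean holding time $\mu(w_2,y')/\bar\nu(y')$ is at most $\delta(1-p)^i$. The mean time to reach $(w_3,o)$ is therefore at most $\delta/p$.

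*On $\{w=w_3\}$*, starting from $(w_3,y)$, a descendant $y'$ of $y$ is visited with probability $\bar\nu(y')/\bar\nu(y)$. It is held for mean time $\mu(w_3,y')/\bar\nu(y')$, and the exit occurs there with probability $\nu(y')/\bar\nu(y)$. So the mean exit time is at most $\delta$. Starting from $(w_3,o)$, the exit is to $(w_4,y')$ with $y'$ distributed according to $\nu$.

*On $\mathcal F\times\{y\}$* the killed generator is $RL'+L''$. Here $L'$ is irreducible and reversible for $\mu(\cdot\mid\mathcal F,y)$, and the mean killing rate under this measure is $1/\mu(\mathcal F\mid y)\in[1,1/(1-2\delta)]$. By first-order perturbation of the simple eigenvalue 0 of $L'$, the law at time $t$ of the killed process tends to

$$e^{-t/\mu(\mathcal F\mid y)}\mu(\cdot\mid\mathcal F,y)\qquad\text{as }R\to\infty.$$

The convergence is uniform for $t$ in compact subsets of $(0,\infty)$. It is also uniform in $m$, $\mu$ and $y$, because the matrices have fixed size and depend only on $\mu(\cdot\mid y)$, which ranges over a compact set of positive vectors.

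Let $0<s<t_0/4$. By these three facts and Markov's inequality, from any state the process hits $(w_3,o)$ by time $t_0-2s$ with probability at least

$$1-e^{-(t_0-4s)}-2\delta/(ps)-o_R(1).$$

Starting from $(w_3,o)$, its total variation distance from $\mu$ at time $2s$, and hence at all later times, is at most

$$\delta/s+2s/(1-2\delta)+2\delta+o_R(1).$$

Choose first $s$ small, then $k$ large, then $R$ large. By the strong Markov property, $e^{-t_0L}(x,\cdot)$ then dominates $(1-e^{-t_0})\mu$ up to a measure of mass $\epsilon$. Therefore

$$\sum_{x'}\big|e^{-t_0L}(x,x')-(1-e^{-t_0})\mu(x')\big|\le\lambda\qquad\text{for all }x.$$

The adjoint of $L$ is the same construction with the 4-cycle reversed, so it obeys the same bound. By Schur's test, $e^{-t_0L}$ has norm at most $\lambda$ on functions of mean zero. This proves (ii). □

We turn to the cells. Fix $\eta>0$, and choose an integer $\ell>r$ with

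$$p^{dr/\ell}>(1-p)^{1/2},\qquad C_\eta\ell^{-d}\le\eta/2.$$

From now on $n$ is large, and $C$ denotes constants depending only on $\eta,d,r,q,b$.

Let $W$ be the set of sites having a coordinate congruent modulo $\ell$ to one of $s+1,\dots,s+r$. For some $s$ we have $|W|\le drn/\ell$. The set $D\setminus W$ splits into pieces of at most $\ell^d$ sites, at mutual distance greater than $r$. Group the pieces into *blocks* of at most $2\ell^d$ sites, all but one having at least $\ell^d$. Given the spins in $W$, the blocks are independent.

Number the sites with those of $W$ first, and put

$$Q=(1-p)^{n/2}\,\pi\{x:x_\sigma=0\text{ for all }\sigma\in W\}.$$

Then $\pi_{\max}\le(1-p)^n\le Q<p^{|W|}$. Reveal the spins of $x$ in order, and stop as soon as the revealed cylinder has probability at most $Q$. This cylinder is the *cell* of $x$. The stopping rule is that of Tunstall (1967) in source coding.

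**LEMMA 4.** *The cells partition $S$, and can be arranged in a cycle $A_1,\dots,A_M$ so that:*

(i) *$A_j$ fixes the first $k_j>|W|$ spins, and $pQ<\pi(A_j)\le Q$;*

(ii) *the values fixed by $A_j$ and $A_{j+1}$ on the first $\min(k_j,k_{j+1})$ sites differ at exactly one site $\sigma_j$;*

(iii) *$|k_j-k_{j+1}|\le1+b/p$.*

PROOF. The partition property and (i) follow from the stopping rule and the bounds on $Q$.

Order $S$ by the modular Gray code [Knuth (2011), Section 7.2.1.1]. The integer with base-$q$ digits $a_1\cdots a_n$ corresponds to $x_1=a_1$ and $x_i=a_i-a_{i-1}\bmod q$ for $i>1$. Adding 1 modulo $q^n$ changes exactly one spin, and every cell is an interval. Order the cells accordingly. The last point of $A_j$ and the first point of $A_{j+1}$ are neighbors in different cells, which gives (ii).

For (iii), suppose by symmetry that $k_j<k_{j+1}$. The cylinder of depth $k_j$ containing $A_{j+1}$ has probability at most $e^bQ$, by (ii). The one of depth $k_{j+1}-1$ has probability greater than $Q$. Hence $(1-p)^{k_{j+1}-1-k_j}e^b>1$, and (iii) follows. □

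The measure $\mu_j=\pi(\cdot\mid A_j)$ is a product over blocks. Let $I_j$ consist of the blocks that lie within distance $r$ of $\sigma_j$ or contain a site fixed by just one of $A_j,A_{j+1}$. Then $|I_j|\le C$, and blocks outside $I_j$ have the same law under $\mu_j$ and $\mu_{j+1}$. Call a block $B$ *active* on $A_j$ if $B\in I_{j-1}\cup I_j$. Let $\iota_B(x)$ indicate that $B$ is active on the cell of $x$.

On each cell, let $L_B$ be the generator of Lemma 3 acting on the unfixed spins of $B$, or zero if there are none. We use the same generator whenever the law of the block is the same. Let $\gamma_B(x)$ be its jump rate at $x$. By Lemma 3,

$$\gamma_B\le C,\qquad \sum_B\mu_j(\gamma_B)\le(\alpha+\eta)n\quad\text{for every }j. \tag{5}$$

Two generators will move the process from cell to cell. Draw $x$ from $\mu_j$. Obtain $y$ by keeping the blocks outside $I_j$, setting $W$ to its values on $A_{j+1}$, and drawing the blocks in $I_j$ afresh from $\mu_{j+1}$. Then $y$ has law $\mu_{j+1}$. Denote expectation for this coupling by $\mathbb E_j$. Let $V_0$ be the generator of the flow

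$$F_0(x',y')=Q\sum_j\mathbb E_j1\{x=x',\,y=y'\}.$$

Next join $x$ to $y$ by a path $x=z_0,\dots,z_l=y$ that changes each differing site once. Change $\sigma_j$ last if $k_j\le k_{j+1}$, and first otherwise. Change the other sites in increasing order. The path has $l\le C$, stays in $A_j\cup A_{j+1}$ and crosses from the first cell to the second exactly once. Let $V$ be the generator obtained by routing $F_0$ along these paths. Inflow equals outflow in both cases, because $\sum_j(\mu_j-\mu_{j+1})=0$.

Given $j$, a state $z$ can lie on the paths of at most $C$ starting points $x$, and each of them has $\mu_j(x)\le C\pi(z)/Q$. Only two values of $j$ are possible for $z$. Thus

$$Q\sum_j\mathbb E_j\sum_i1\{z_i=z\}\le C\pi(z). \tag{6}$$

In particular, the jump rates of $V$ are at most $C$.

The bound (5) controls the total jump rate only on average, so we slow the blocks down in exceptional states. Fix a constant $\kappa\in(0,1)$ with $\kappa\sum_B\gamma_B\le n$ everywhere. Put

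$$a_B(x)=\begin{cases}1,&\text{if }\sum_{B'\ne B}\gamma_{B'}(x)\le(\alpha+2\eta)n,\\ \kappa,&\text{otherwise.}\end{cases}$$

On each cell, $a_B$ does not depend on the unfixed spins of $B$. Hence $a_BL_B$ preserves $\pi$. Define

$$\Lambda=\sum_B(a_B+\sqrt n\,\iota_B)L_B+V,\qquad P=I-\frac{\Lambda}{(\alpha+3\eta)n}. \tag{7}$$

If some $a_B(x)=1$, then $\sum_B\gamma_B(x)\le(\alpha+2\eta)n+C$. Otherwise $\sum_Ba_B(x)\gamma_B(x)\le n\le\alpha n$. The total jump rate of $\Lambda$ is therefore at most $(\alpha+2\eta)n+C\sqrt n$, and $P$ is stochastic for large $n$. It is irreducible on each cell, and $V$ joins consecutive cells. So $P$ is a single-site chain.

PROOF OF THEOREM 2. We compare $\Lambda$ with

$$\Lambda_0=\sum_B(1+\sqrt n\,\iota_B)L_B+V_0.$$

Let $E_B$ integrate out the unfixed spins of $B$ within each cell, and put $\Delta_B=I-E_B$ and $\mathcal N=\sum_B\Delta_B$. The $E_B$ are commuting orthogonal projections. We have $L_B=\Delta_BL_B\Delta_B$ and $\|L_B\|\le C$. By Lemma 3(iii), whether $H=\Lambda$ or $H=\Lambda_0$,

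$$\sum_B\|\Delta_Bh\|^2+\sqrt n\sum_B\|\iota_B\Delta_Bh\|^2\le C\langle h,Hh\rangle\qquad\text{for all }h. \tag{8}$$

*Step 1: $K(\Lambda_0)\le1+\eta$.* The generator $\Lambda_0$ commutes with each $E_B$. For $V_0$ this holds because, at the jump from $A_j$, a block is either kept with its law unchanged or is resampled. Thus the functions constant on cells and the functions with mean zero on each cell form orthogonal invariant subspaces.

If $h=h_j$ on $A_j$, then

$$\langle h,\Lambda_0h\rangle=\frac Q2\sum_j(h_j-h_{j+1})^2,\qquad \|\Lambda_0h\|^2=\sum_j\frac{Q^2}{\pi(A_j)}(h_j-h_{j+1})^2.$$

The ratio is at most $1/2$, since $\pi(A_j)\le Q$.

Now let $h,h'$ have mean zero on each cell. Under $\Lambda_0$ the cell index $j_t$ is itself a Markov process, jumping at rate $Q/\pi(A_j)$. Given its path up to time $t$, the blocks evolve independently. Each has either been resampled or has run under one generator $L_B$ for a time at least $t$. The conditional transition operator from $L^2(\mu_{j_t})$ to $L^2(\mu_{j_0})$ is thus a tensor product. It has norm at most $\varphi(t)$ on functions of mean zero. By stationarity and the Cauchy–Schwarz inequality,

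$$|\langle h',e^{-t\Lambda_0}h\rangle|\le\varphi(t)E\big[\|h'\|_{\mu_{j_0}}\|h\|_{\mu_{j_t}}\big]\le\varphi(t)\|h'\|\|h\|.$$

Integrating in $t$ gives $\|\Lambda_0^{-1}\|\le1+\eta$ on this subspace, which completes Step 1.

Fix a real $f$ with $\langle f\rangle=0$ and $\|f\|=1$. Solve $\Lambda g=f$ and $\Lambda_0^*u=f$, and put $\mathcal E=\langle g,\Lambda g\rangle=\langle f,g\rangle$. By Step 1, $\langle u,\Lambda_0u\rangle=\langle u,f\rangle\le1+\eta$. Also

$$\mathcal E=\langle u,\Lambda_0g\rangle=\langle u,f\rangle+\sum_B\langle u,(1-a_B)L_Bg\rangle-\langle u,(V-V_0)g\rangle. \tag{9}$$

We bound the last two terms in turn.

*Step 2: slowing down has a negligible effect.* For a set $I$ of blocks, let $u_I$ and $f_I$ be the images of $u$ and $f$ under $\prod_{B\in I}\Delta_B\prod_{B\notin I}E_B$. This is the orthogonal decomposition of Hoeffding (1948) on each cell. Since $\Lambda_0^*u_I=f_I$, (8) gives $|I|\,\|u_I\|^2\le C\langle f_I,u_I\rangle$. Hence

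$$\langle u,\mathcal Nu\rangle\le\|\mathcal Nu\|^2=\sum_I|I|^2\|u_I\|^2\le C. \tag{10}$$

Put $\bar\gamma_B=\gamma_B-E_B\gamma_B$ and $\zeta=\sum_B\bar\gamma_B$. We claim that

$$\|\zeta h\|^2\le Cn\big(\|h\|^2+\langle h,\mathcal Nh\rangle\big)\qquad\text{for all }h. \tag{11}$$

Write $\zeta h=\sum_B\bar\gamma_B\Delta_Bh+\sum_B\bar\gamma_BE_Bh$. The first sum has squared norm at most $Cn\langle h,\mathcal Nh\rangle$. In the squared norm of the second, the diagonal terms contribute at most $Cn\|h\|^2$. The function $\bar\gamma_BE_Bh$ lies in the range of $\Delta_B$. So for $B\ne B'$,

$$\langle\bar\gamma_BE_Bh,\bar\gamma_{B'}E_{B'}h\rangle=\langle\bar\gamma_BE_B\Delta_{B'}h,\bar\gamma_{B'}E_{B'}\Delta_Bh\rangle\le C\|\Delta_{B'}h\|\|\Delta_Bh\|.$$

These terms sum to at most $Cn\langle h,\mathcal Nh\rangle$, proving (11).

By (5), $a_B\ne1$ implies $\zeta>\eta n$. Apply (11) to $h=\Delta_Bu$, sum over $B$ and use (10):

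$$\sum_B\|(1-a_B)\Delta_Bu\|^2\le\frac Cn\big(\langle u,\mathcal Nu\rangle+\|\mathcal Nu\|^2\big)\le\frac Cn.$$

Since $a_B$ commutes with $E_B$, it follows from (8) that

$$\Big|\sum_B\langle u,(1-a_B)L_Bg\rangle\Big|=\Big|\sum_B\langle(1-a_B)\Delta_Bu,L_B\Delta_Bg\rangle\Big|\le Cn^{-1/2}\mathcal E^{1/2}.$$

*Step 3: replacing jumps by paths has a negligible effect.* By (1),

$$\langle u,(V-V_0)g\rangle=Q\sum_j\mathbb E_j\sum_{i<l}\big(u(z_i)-u(z_0)\big)\big(g(z_i)-g(z_{i+1})\big). \tag{12}$$

We measure each factor in the $L^2$ norm of the measure $Q\sum_j\mathbb E_j\sum_{i<l}$.

Let $h^\circ$ be $h$ minus its average over the active blocks. By (8),

$$\|h^\circ\|^2\le\sum_B\|\iota_B\Delta_Bh\|^2,\qquad\text{so}\qquad \|u^\circ\|\le Cn^{-1/4},\quad \|g^\circ\|\le Cn^{-1/4}\mathcal E^{1/2}.$$

Two states of a path that lie in the same cell differ only in active blocks. The difference of $h$ between them equals that of $h^\circ$, and by (6) it has norm at most $C\|h^\circ\|$.

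On the terms with $z_i\in A_j$, the first factor in (12) is such a difference and has norm at most $Cn^{-1/4}$. The second has norm at most $(2\langle g,Vg\rangle)^{1/2}\le(2\mathcal E)^{1/2}$.

On the terms with $z_i\in A_{j+1}$, the second factor is such a difference and has norm at most $Cn^{-1/4}\mathcal E^{1/2}$. The first equals $(u(z_i)-u(z_l))+(u(z_l)-u(z_0))$. Its norm is at most $C\|u^\circ\|+C\langle u,V_0u\rangle^{1/2}\le C$.

Hence (12) is at most $Cn^{-1/4}\mathcal E^{1/2}$ in absolute value. Returning to (9), we get

$$\mathcal E\le1+\eta+Cn^{-1/4}\mathcal E^{1/2}.$$

So $K(\Lambda)\le1+2\eta$ for large $n$. By (2) and (7),

$$v(P,\pi)\le2(\alpha+3\eta)(1+2\eta)n.$$

As $\eta$ is arbitrary, the theorem follows. □

PROOF OF COROLLARY 1. The upper bound is Theorem 2 with $\varepsilon=4/q$.

For the lower bound, put $H(x)=\log(\pi_{\max}/\pi(x))$. Let $\delta_\sigma\le b$ be the largest change in $H$ that altering the spin at $\sigma$ can produce. Since $\sum_\sigma\delta_\sigma\ge an$, at least $an/(2b)$ sites have $\delta_\sigma\ge a/2$. Among them choose at least $an/(2b(4r+1)^d)$ sites at mutual distance greater than $2r$.

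For a chosen $\sigma$, consider the event that some change at $\sigma$ lowers $H$ by at least $a/2$. It is nonempty and depends only on the spins within distance $r$ of $\sigma$. Given all other spins, it has probability at least $p^{(2r+1)^d}$. The number of these events that occur therefore dominates a binomial variable with mean proportional to $n$.

The corresponding changes do not interact, and $H\ge0$. So $H(x)$ is at least $a/2$ times the number of events that occur. It follows that, for some $a'>0$ and large $n$, $H(x)\ge a'n$ with probability at least $1/2$. For such $x$ and a small enough constant $\beta>0$,

$$\pi(\mathcal B(x,\beta n))\le|\mathcal B(x,\beta n)|\,e^{b\beta n-a'n}\pi_{\max}\le e^{-a'n/2}\pi_{\max}.$$

Theorem 1 applies with $\varrho=\beta n$. □

PROOF OF COROLLARY 2. Part (a) follows from Theorem 2 and Corollary 1.

For (b), let $\mathcal M=\sum_\sigma x_\sigma$, with spins $\pm1$. We use the following consequence of the surface-order large deviations for free boundary conditions [Cesi, Guadagni, Martinelli and Schonmann (1996)]. For every $T<T_c$ there is $c'>0$ such that $\pi\{|\mathcal M|\le2\}\le e^{-c'\sqrt n}$ for all large squares.

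The function $f=\operatorname{sign}\mathcal M$ has variance tending to 1. Every single-site chain satisfies $\langle f,(I-P)f\rangle\le2\pi\{|\mathcal M|\le2\}$. If $P$ is reversible, $K(I-P)$ is the inverse of its spectral gap, and so is at least $\operatorname{var}_\pi f/\langle f,(I-P)f\rangle$. Now use (2). □

REMARK 3. A step of (7) can be carried out in a number of arithmetic operations polynomial in $n$, without knowing $Z_T$. For a cylinder that fixes $W$, the ratio of its probability to $Q$ is computed from sums over single blocks. This determines the current cell and the two adjacent ones. All rates then involve only boundedly many spins at a time, apart from the sum defining $a_B$.

REMARK 4. The proof of Theorem 2 uses the lattice in two ways only. Degrees are bounded, and deleting an arbitrarily small fraction of the sites leaves components of bounded size. The theorem therefore holds for any class of interaction graphs with these properties, such as planar graphs of bounded degree [Lipton and Tarjan (1980)]. Remark 2 shows that bounded degree alone is not enough.

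REMARK 5. One tour of the cells takes on the order of $n/Q$ steps, which is exponential in $n$. We claim nothing about shorter runs. A long delay cannot be avoided in Corollary 2, since a stationary single-site chain changes the sign of $\mathcal M$ within $t$ steps with probability at most $te^{-c'\sqrt n}$. Also, $n_0$ in Theorem 2 may be very large at low temperature.

REMARK 6. The constant in the lower bound of Corollary 1 depends on the field, and we do not claim that $4(1-1/q)$ is best possible. Whether $v_*(\pi)/n$ converges for translation-invariant potentials on growing cubes remains open.

## REFERENCES

BIERKENS, J. (2016). Non-reversible Metropolis–Hastings. *Stat. Comput.* **26** 1213–1228.

CESI, F., GUADAGNI, G., MARTINELLI, F. and SCHONMANN, R. H. (1996). On the two-dimensional stochastic Ising model in the phase coexistence region near the critical point. *J. Statist. Phys.* **85** 55–102.

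CHATTERJEE, S. (2023). Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

CHEN, F., LOVÁSZ, L. and PAK, I. (1999). Lifting Markov chains to speed up mixing. In *Proc. 31st ACM Symposium on Theory of Computing* 275–281.

CHEN, T.-L., CHEN, W.-K., HWANG, C.-R. and PAI, H.-M. (2012). On the optimal transition matrix for Markov chain Monte Carlo sampling. *SIAM J. Control Optim.* **50** 2743–2762.

CHEN, T.-L. and HWANG, C.-R. (2013). Accelerating reversible Markov chains. *Statist. Probab. Lett.* **83** 1956–1962.

FRIGESSI, A., HWANG, C.-R. and YOUNES, L. (1992). Optimal spectral structure of reversible stochastic matrices, Monte Carlo methods and the simulation of Markov random fields. *Ann. Appl. Probab.* **2** 610–628.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

HUANG, L.-J., LIAO, Y.-T., CHEN, T.-L. and HWANG, C.-R. (2018). Optimal variance reduction for Markov chain Monte Carlo. *SIAM J. Control Optim.* **56** 2977–2996.

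KNUTH, D. E. (2011). *The Art of Computer Programming* **4A**. Addison-Wesley, Upper Saddle River, NJ.

KUN, G. (2016). On sofic approximations of Property (T) groups. arXiv:1606.04471.

LIPTON, R. J. and TARJAN, R. E. (1980). Applications of a planar separator theorem. *SIAM J. Comput.* **9** 615–627.

LIU, J. S. (1996). Peskun's theorem and a modified discrete-state Gibbs sampler. *Biometrika* **83** 681–682.

NEAL, R. M. (2004). Improving asymptotic variance of MCMC estimators: Non-reversible chains are better. arXiv:math/0407281.

NEAL, R. M. (2024). Modifying Gibbs sampling to avoid self transitions. arXiv:2403.18054.

SUN, Y., GOMEZ, F. and SCHMIDHUBER, J. (2010). Improving the asymptotic performance of Markov chain Monte-Carlo by inserting vortices. In *Advances in Neural Information Processing Systems* **23**.

TUNSTALL, B. P. (1967). Synthesis of noiseless compression codes. Ph.D. dissertation, Georgia Institute of Technology.

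VIALARET, M. and MAIRE, F. (2020). On the convergence time of some non-reversible Markov chain Monte Carlo methods. *Methodol. Comput. Appl. Probab.* **22** 1349–1387.

XU, R. (2026). Singular-value gap of nonreversible Markov processes. arXiv:2606.01683.
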